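# Lifted Geometry-Aligned GNNs Reach Approximate Local Minima of Min-k-Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted Geometry-Aligned Graph Neural Networks (LGA-GNNs) are known to reach mirror-descent residual $\varepsilon$ for relaxed Min-k-Partition at depth $\lceil 2C_W/\varepsilon\rceil$, where $C_W$ is the total absolute edge weight. That residual is small at the uniform assignment and near every partition, so it cannot separate good outputs from bad ones. We prove a second-order guarantee instead. Given node degrees and random seeds, one network of polylogarithmic width and depth $\tilde O(\varepsilon^{-3/2})$ produces an assignment whose first-order gap and negative curvature are both at most $\varepsilon C_W$ in expectation. Changing all assignment probabilities simultaneously by constant factors then gains only $O(\varepsilon C_W)$. For fixed $k$ and a uniform start, the output also captures an $\Omega(1/\log^3(1/\varepsilon))$ fraction of the optimal advantage over a random partition, up to additive error $\varepsilon C_W$. The main tool finds an entrywise bounded direction of negative curvature in $\tilde O(\varepsilon^{-1/2})$ layers, which is optimal up to logarithms.

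## 1 Introduction

Min-k-Partition asks for a $k$-labeling of a weighted graph with the least total weight on monochromatic edges. It contains Max-Cut, and scalable solvers often work with its nonconvex relaxation over a product of simplices.

Classical guarantees are either global or local. Semidefinite programming gives approximation ratios (Goemans & Williamson, 1995; Frieze & Jerrum, 1997). For Max-Cut it also turns an advantage $\varepsilon$ over a random cut into advantage $\Omega(\varepsilon/\log(1/\varepsilon))$ (Charikar & Wirth, 2004). Solving that program by the method of Lee & Padmanabhan (2020) costs $\tilde O(\varepsilon^{-3.5})$ operations per edge. For approximate second-order points of quadratic programs, interior-point methods (Ye, 1998; Haeser et al., 2019) use $\tilde O(N/\varepsilon)$ trust-region subproblems on $N$ nodes in our normalization. Barrier Newton-CG methods use $\tilde O(\varepsilon^{-7/4})$ Hessian-vector products for the weaker curvature tolerance $\sqrt\varepsilon$, in their own scaling (O'Neill & Wright, 2019; He & Lu, 2022). The best dimension-free baseline we know for our criterion is folklore: randomized best response with switching probability of order $\varepsilon$ takes $O(\varepsilon^{-2})$ rounds.

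Learned solvers come with representation theorems. Yau et al. (2024) represent semidefinite relaxations by GNNs of size polynomial in the graph. Anonymous (2026) introduces LGA-GNNs by lifting weighted-KL mirror descent. Theorem 4.2 there gives a layer with residual $\varepsilon$ within depth $\lceil 2C_W/\varepsilon\rceil$. Qiu et al. (2026) obtain the same depth on nonnegative graphs with parameters shared across instances.

These residual bounds have two limitations. Their depth is linear in the total edge weight, and a network that always returns the uniform assignment meets their criterion exactly.

In this work, we replace the residual by a second-order criterion. Our contributions are:

- **Local minima.** Depth $\tilde O(\varepsilon^{-3/2})$ suffices for first- and second-order accuracy $\varepsilon$, together with a bound on the objective (Theorem 4.2).
- **Fast curvature step.** A feasible direction of negative curvature can be found and used in $\tilde O(\varepsilon^{-1/2})$ local operations (Theorem 3.1).
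- **Lower bounds.** The exponent $1/2$ is optimal. Networks without random inputs need depth $\Omega(\varepsilon^{-3/2})$ even for first-order stationarity with approximate descent (Theorem 4.4).

## 2 Preliminaries: Min-k-Partition Problem

Let $W\in\mathbb R^{N\times N}$ be symmetric, possibly signed, with no loops or isolated nodes. Put
$$d_i=\sum_j|W_{ij}|,\qquad C_W=\sum_i d_i,\qquad \pi_i=d_i/C_W,\qquad A=\operatorname{diag}(d)^{-1}W.$$
We use the geometry $p_i=N\pi_i$, $P=\operatorname{diag}(p)$. On nonnegative graphs this is the optimal geometry of Anonymous (2026).

Throughout, $k\ge2$, $0<\varepsilon\le\frac12$, and $B\ge k$ satisfies $\min_i\pi_i\ge1/B$. Thus $N\le B$, and $B=\max(k,N^2)$ works for weights $\pm1$. The notation $\tilde O$ hides a polynomial in $k$ and $\mathcal L=\log(kB/\varepsilon)$.

The relaxation minimizes $f(X)=\frac12\langle WX,X\rangle$ over $\mathcal K=\Delta_k^N$. Sampling labels independently from the rows of $X$ gives a partition of expected cost $f(X)$. Let $X^{\rm u}$ be the uniform assignment and $\mathrm{Adv}=f(X^{\rm u})-\min_{\mathcal K}f$. Define the *gap* and the *negative curvature* by
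$$G(X)=\max_{Y\in\mathcal K}\langle WX,X-Y\rangle,\qquad Q(X)=\max\{-\langle WD,D\rangle: X\pm D\in\mathcal K\}.$$
The second quantity allows all nodes to move together. For $k=2$, evaluating $Q(X^{\rm u})$ is Max-Cut.

The earlier residual is $\mathrm{Res}_\eta(X)=\sum_ip_i\,\mathrm{KL}(X'_i\|X_i)$, where $X'=\operatorname{Softmax}(\log X-\eta P^{-1}WX)$.

**Proposition 2.1 (What the two measures control).** For strictly positive $X$, $\mathrm{Res}_\eta(X)\le\eta G(X)$. If $Y\in\mathcal K$ and $Y\le\rho X$ entrywise, with $\rho\ge1$, then
$$f(Y)\ge f(X)-G(X)-\tfrac12\rho^2Q(X).$$
In particular, $Q(X^{\rm u})\ge2\,\mathrm{Adv}/k^2$.

*Proof.* The point $X'$ minimizes $\eta\langle WX,Y\rangle+\sum_ip_i\mathrm{KL}(Y_i\|X_i)$; compare with $Y=X$. For the second claim, expand $f$ at $X$ and note that $X\pm(Y-X)/\rho\in\mathcal K$. Finally, $G(X^{\rm u})=0$ and every $Y\in\mathcal K$ satisfies $Y\le kX^{\rm u}$. ∎

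## 3 Second-Order Updates for Min-k-Partition

A *local program* is a fixed list of instructions that every node executes on its own real registers. Node $i$ knows $\pi_i$. Each instruction writes one of the following to a register:

- an affine combination of registers, or a product of two registers;
- $x_+$, $e^x$ or $\log(1+e^x)$, for a register $x$;
- the aggregate $(Ax)_i$;
- a fresh private random bit.

No global sum or global test is available.

### 3.1 Curvature Step

An eigenvector of the Hessian can be concentrated on a few nodes, in which case the feasible step along it is tiny. We need a direction that is bounded entrywise.

**Theorem 3.1 (Curvature step).** There is a local program, depending only on $k,B,\varepsilon$, with $\tilde O(\varepsilon^{-1/2})$ instructions and $\tilde O(1)$ registers, that maps each $V\in\mathcal K$ to a random $V^+\in\mathcal K$ with
$$V^+\ge\tfrac34V,\qquad \mathbb EV^+=V,\qquad \mathbb Ef(V^+)\le f(V)-\frac{Q(V)-\varepsilon C_W}{\kappa},$$
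where $1\le\kappa=O(\log^3(k/\varepsilon))$.

The proof runs matrix multiplicative weights (Arora & Kale, 2007) on Hessians of a Moreau envelope. After diagonal scaling these have norm at most one, so polylogarithmically many iterations suffice. Each iteration draws a single vector, as in Carmon et al. (2019). Here the feedback matrix depends on that same vector, and we handle the dependence exactly by Gaussian integration by parts (Stein, 1981). The final truncation follows Charikar & Wirth (2004).

### 3.2 Momentum with Curvature Steps

Fix an integer $n$ and put $a=1/n$, $b=1-a$. Start from $X_0=0$ and $V_0=(X^{(0)})^+$. For $t\ge1$ set
$$\begin{aligned}R_t&=b^2X_{t-1}+2abV_{t-1},& Z_t&=\operatorname{Softmax}(-a^{-2}AR_t),\\ X_t&=R_t+a^2Z_t,& \bar V_t&=bV_{t-1}+aZ_t.\end{aligned}\tag{1}$$
Let $V_t=\bar V_t^+$ when $n$ divides $t$, and $V_t=\bar V_t$ otherwise. The rows of $X_t$ sum to $\lambda_t=1-b^{2t}$, and we write $\hat X_t=X_t/\lambda_t$.

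**Theorem 3.2 (Convergence to approximate local minima).** Run the curvature step with accuracy a small constant multiple of $\varepsilon$. There is $n=\tilde O(\varepsilon^{-1/2})$ such that, for every $W$ and $X^{(0)}\in\mathcal K$, some nonrandom $t=O(n\kappa/\varepsilon)$ gives a point $X=\hat X_t$ with
$$\mathbb E[G(X)+Q(X)]\le\varepsilon C_W,\qquad \mathbb Ef(X)\le f(X^{(0)})-\frac{Q(X^{(0)})-\varepsilon C_W}{\kappa}.\tag{2}$$

The averaging in (1) is a variant of Nesterov (2005). Momentum was combined with negative curvature in unconstrained problems by Carmon et al. (2017) and Jin et al. (2018). Their methods branch on global tests, whereas (1) follows a fixed schedule. Appendices A and B contain the proofs.

## 4 Lifted Geometry-Aligned GNNs

### 4.1 Representation of Approximate Local Minima

An LGA-GNN consists of layers
$$Y^{(m+1)}=\operatorname{Softmax}\big(\log(Y^{(m)})\mathbf U^{(m)}-\eta_mP^{-1}WY^{(m)}\mathbf V^{(m)}\big).\tag{3}$$
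The *normalized output* of a layer is its first $k$ channels, rescaled to have unit row sums. We take $\eta_m=N/C_W$, so that $\eta_mP^{-1}W=A$. Our input has three more channels than in Anonymous (2026):
$$Y^{(0)}_i=\operatorname{Softmax}(\log X^{(0)}_i,\ \log\pi_i,\ s_i,\ 0).$$
The seeds $s_i$ are independent and uniform on $[0,1]$ (cf. Sato et al., 2021). Call an instance *admissible* if all $\pi_i$ and all entries of $X^{(0)}$ are at least $1/B$.

**Theorem 4.1 (Alignment with local programs).** Consider a local program with $S$ instructions and $r\ge k$ registers, with inputs $\log X^{(0)}_i$ and $\log\pi_i$, and let $\iota>0$. There is an LGA-GNN of depth $O(S)$ and width $O(r)$ with the following property on every admissible instance. With probability at least $1-\iota$, after every instruction the softmax of the first $k$ registers is entrywise within $\iota$ of the normalized output of a designated layer.

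**Theorem 4.2 (Main result).** For every $k,B,\varepsilon$ there is an LGA-GNN of width $\tilde O(1)$ and depth $\tilde O(\varepsilon^{-3/2})$, whose matrices $\mathbf U^{(m)},\mathbf V^{(m)}$ depend only on $k,B,\varepsilon$, with the following property. On every admissible instance, the normalized output $X$ of at least one layer satisfies (2) with $\kappa=O(\log^3(k/\varepsilon))$.

Proposition 2.1 gives three consequences.

**Corollary 4.3.** This output satisfies:

1. $\mathbb E\,\mathrm{Res}_\eta(X)\le\varepsilon$ for $\eta=(C_W+1)^{-1}$.
2. $\mathbb E\big[f(X)-\min\{f(Y):Y\in\mathcal K,\ Y\le\rho X\}\big]\le\rho^2\varepsilon C_W$ for every $\rho\ge1$.
3. If $X^{(0)}=X^{\rm u}$, then $f(X^{\rm u})-\mathbb Ef(X)\ge(2\,\mathrm{Adv}/k^2-\varepsilon C_W)/\kappa$.

Item 1 is the conclusion of the earlier theorem, in expectation. It is reached at smaller depth once $C_W$ exceeds $\tilde O(\varepsilon^{-1/2})$. Items 2 and 3 have no counterpart there. By Theorems 3.1 and 4.1, item 3 alone needs only depth $\tilde O(\varepsilon^{-1/2})$.

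Some symmetry breaking is necessary. On a regular bipartite graph, a seedless network started at $X^{\rm u}$ returns identical rows. For identical rows, small $G$ forces $Q=\Omega(C_W/k^2)$.

### 4.2 Depth Lower Bounds

**Theorem 4.4 (Lower bounds).** The following hold for networks (3) of any width, even with instance-dependent parameters.

(a) Let $k=2$ and let $\gamma>0$ be small. There is a regular nonnegative graph with $O(\gamma^{-3})$ nodes and $\mathrm{Adv}\ge\gamma C_W/16$ on which i.i.d. input rows and depth at most $\gamma^{-1/2}/3$ imply $f(X^{\rm u})-\mathbb Ef(X)\le\gamma^2C_W$.

(b) For every $k$ there is $c_k>0$ such that, for all small $\varepsilon$, some nonnegative graph and strictly positive input $Y^{(0)}=X^{(0)}$ have the following property. No normalized output at depth at most $c_k\varepsilon^{-3/2}$ satisfies both $G(X)\le\varepsilon C_W$ and $f(X)\le f(X^{(0)})+\varepsilon C_W$.

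Part (a) matches Theorem 3.1 up to logarithms. Part (b) concerns the seedless setting of the earlier theorem, and its graphs are exponentially large in $1/\varepsilon$. Appendices C and D contain the proofs for this section.

## 5 Conclusion

LGA-GNNs can represent approximate local minima of the relaxation at a depth polylogarithmic in the graph size. This is a representation result: it uses large weights and exact arithmetic, and it makes no claim about training. For signed graphs it uses absolute degrees in place of spectrally optimized node weights. Whether seeded networks can attain (2) with an exponent below $3/2$ remains open.

## A Proof of Theorem 3.1

Auxiliary notation is local to each appendix, and $C$ denotes large absolute constants. In Appendices A–C we scale $W$ so that $C_W=1$. Then
$$|\langle WD,D\rangle|\le\sum_i\pi_i\|D_i\|_2^2.\tag{4}$$

### A.1 The exact procedure

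Identify $\mathbb R^{N\times k}$ with $\mathbb R^{Nk}$. Let $J$ act on row $i$ by $\operatorname{diag}(V_i)-V_iV_i^\top$. Define the symmetric matrix $M$ by $\zeta^\top M\zeta=-\langle WJ\zeta,J\zeta\rangle$, and let $\Pi$ be diagonal with entries $\pi_i$ on row $i$. Then $\operatorname{tr}\Pi=k$. Each block of $J$ has norm at most one, so (4) gives $-\Pi\preceq M\preceq\Pi$.

If $V\pm D\in\mathcal K$, then $D=J\zeta$ for $\zeta=D/V\in[-1,1]^{Nk}$, with $0/0=0$. Hence, for nonnegative diagonal $\Theta$,
$$M\preceq\Theta/2\quad\Longrightarrow\quad Q(V)\le\tfrac12\operatorname{tr}\Theta.\tag{5}$$
Conversely, if $\|\zeta\|_\infty\le1$, then $J\zeta$ has zero row sums and $|J\zeta|\le2V$. We will set $V^+=V+J\zeta/8$ for a suitable mean-zero $\zeta$. Then $V^+\ge\frac34V$ and
$$\mathbb Ef(V^+)=f(V)-\mathbb E[\zeta^\top M\zeta]/128.\tag{6}$$

Put $\gamma=\varepsilon/(Ck)$, $\mu=\gamma/B$, $\eta=1/8$, $F=\lceil\log_2(1/\gamma)\rceil$, $T=\lceil C\mathcal L\rceil$ and
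$$\psi(v)=\gamma\sum_j\Pi_{jj}\cosh v_j.$$
The procedure has $F$ phases and begins with $\Theta=2\Pi$. A phase starts from a diagonal $\Theta\succeq\gamma\Pi$ with $M\preceq\Theta/2$. For $t=1,\dots,T$ it draws a standard Gaussian vector $g_t$ and computes
$$\begin{aligned}E_t&=\exp\Big(\eta\sum_{s<t}(K_s-\eta I)\Big),\qquad u_t=\sqrt\mu\,\Theta^{-1/2}E_t^{1/2}g_t,\\ v_t&=\arg\min_v\ \psi(v)-\tfrac12v^\top Mv+\tfrac12\|v-u_t\|_\Theta^2,\\ \Lambda_t&=\nabla^2\psi(v_t),\qquad K_t=\Theta^{1/2}(\Theta+\Lambda_t-M)^{-1}\Theta^{1/2}-I.\end{aligned}$$
The next phase uses $\Theta'=\frac12\Theta+\frac2T\sum_t\Lambda_t$. If $M\preceq\Theta'/2$ fails, we say the run *aborts* and set all later $v_t=0$ and $\Lambda_t=\gamma\Pi$. Aborting is only a device for the analysis.

### A.2 Analysis

**One phase.** Condition on the earlier phases. The problem defining $v_t$ is strongly convex, with optimality condition
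$$\Theta(v_t-u_t)=Mv_t-\nabla\psi(v_t).\tag{7}$$
We have $\Theta+\Lambda_t-M\succeq\Theta/2$, and $(1-x)^{-1}-1\ge x$ for $x<1$. Therefore
$$\|K_t\|\le1,\qquad K_t\succeq\Theta^{-1/2}(M-\Lambda_t)\Theta^{-1/2}.\tag{8}$$

Given the past, $w=\Theta^{1/2}u_t$ is centered Gaussian with covariance $\mu E_t$. Differentiating (7) shows that $w\mapsto\Theta^{1/2}(v_t-u_t)$ has the bounded Jacobian $K_t$. Gaussian integration by parts gives
$$\mu\,\mathbb E\operatorname{tr}(E_tK_t)=\mathbb E\,u_t^\top\Theta(v_t-u_t)\le\mathbb E\,v_t^\top\Theta(v_t-u_t)=\mathbb E\,\Gamma(v_t),$$
where $\Gamma(v)=v^\top Mv-v^\top\nabla\psi(v)$.

The Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$, together with $e^{\eta K_t}\preceq(1+\eta^2)I+\eta K_t$, yields
$$\operatorname{tr}E_{t+1}\le\operatorname{tr}E_t+\eta e^{-\eta^2}\operatorname{tr}(E_tK_t).$$
Since $\mu\operatorname{tr}E_1\le k\gamma$,
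$$0\le\mu\,\mathbb E\operatorname{tr}E_{T+1}\le k\gamma+\eta e^{-\eta^2}\sum_t\mathbb E\,\Gamma(v_t).\tag{9}$$
In particular,
$$\frac1T\sum_t\mathbb E\,\Gamma(v_t)\ge-k\gamma.\tag{10}$$
This also holds trivially after an abort.

The inequalities $x\sinh x\ge x^4/6$ and $x^2-\gamma x^4/12\le3/\gamma$ give
$$\Gamma(v)\le3k/\gamma-\tfrac12v^\top\nabla\psi(v).\tag{11}$$
Thus (9) implies $\mathbb E\operatorname{tr}E_{T+1}\le4kT/(\gamma\mu)$. By Markov's inequality and the choice of $T$, we have $\operatorname{tr}E_{T+1}\le e^{\eta^2T}$ except with probability $\gamma^2/F$. On that event $\frac1T\sum_tK_t\preceq2\eta I$, so (8) gives
$$M\preceq\tfrac1T\textstyle\sum_t\Lambda_t+\tfrac14\Theta=\Theta'/2.$$
The whole run therefore aborts with probability at most $\gamma^2$.

**Combining the phases.** Index all samples by $s$. Give a sample from phase $j\in\{0,\dots,F-1\}$ the weight $w_s=2^{j-F}/T$. Then $\sum_sw_s\le1$, and the final diagonal matrix is
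$$\Theta_F=2^{1-F}\Pi+4\sum_sw_s\Lambda_s.$$
Negating one $g_s$ negates $v_s$ and changes no $\Lambda$. Hence the joint law of the $v_s$ is invariant under individual sign changes.

Put $\xi=\sum_s\sqrt{w_s}\,v_s$. Use this symmetry, then (10) with $\cosh x\le1+x\sinh x$, and finally (5) on the event of no abort:
$$\mathbb E\,\xi^\top M\xi=\sum_sw_s\mathbb E\,v_s^\top Mv_s\ge\sum_sw_s\mathbb E\operatorname{tr}\Lambda_s-2k\gamma\ge\tfrac14\mathbb E\operatorname{tr}\Theta_F-3k\gamma\ge\tfrac14Q(V)-3k\gamma.$$

**Truncation.** Equations (10) and (11) give $\sum_sw_s\mathbb E\sum_j\Pi_{jj}\cosh v_{s,j}\le9k/\gamma^2$. Let $q$ be even. Khintchine's inequality (with constant $q^{q/2}$), Jensen's inequality and $x^q\le q!\cosh x$ imply
$$\mathbb E\sum_j\Pi_{jj}\xi_j^q\le9k\gamma^{-2}q^{3q/2}.$$
Let $\xi'$ be $\xi$ clipped to $[-\tau,\tau]$, where $\tau=e\,q^{3/2}$. Then
$$\mathbb E\|\xi-\xi'\|_\Pi^2\le9k\gamma^{-2}\tau^2e^{-q},\qquad \mathbb E\|\xi\|_\Pi^2\le72k\gamma^{-2}.$$
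Clipping changes $\xi^\top M\xi$ by at most $2\|\xi\|_\Pi\|\xi-\xi'\|_\Pi$. By Cauchy–Schwarz, the expected change is at most $k\gamma$ for a suitable $q=O(\log(1/\gamma))$. So $\zeta=\xi'/\tau$ satisfies
$$\|\zeta\|_\infty\le1,\qquad\mathbb E\,\zeta^\top M\zeta\ge\frac{Q(V)-16k\gamma}{4\tau^2}.\tag{12}$$

### A.3 Local implementation

Call a run *regular* if it does not abort and all Gaussian coordinates have magnitude at most $C\mathcal L$. This fails with probability at most $2\gamma^2$.

In a regular run $\|E_t\|\le e^T$, so $\|u_t\|_\Theta\le e^{O(\mathcal L)}$. Multiplying (7) by $v_t$ gives
$$v_t^\top\nabla\psi(v_t)+\tfrac12\|v_t\|_\Theta^2\le\|u_t\|_\Theta\|v_t\|_\Theta.$$
Hence $\|v_t\|_\infty=O(\mathcal L)$, and all diagonal entries of $\Lambda_t$ and $\Theta$ lie in $[\gamma/B,e^{O(\mathcal L)}]$.

The run is thus a composition of $O(\mathcal L^2)$ maps, which produce $u_t,v_t,\Lambda_t,\Theta,\zeta$ from earlier data. Each map is $e^{O(\mathcal L)}$-Lipschitz within distance $e^{-C\mathcal L}$ of its exact argument, where $M\preceq\frac23\Theta$ still holds. Evaluating each map to accuracy $\iota=e^{-C\mathcal L^3}$ therefore determines $\zeta$ to within $\gamma^2$. Three ingredients suffice.

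*Scalar inverses.* Let $\phi$ have a root in $[-R,R]$. Suppose $h\phi$ is at least $1$ at distance $\iota$ or more to the right of the root, and at most $-1$ at distance $\iota$ or more to the left. Starting from $x=0$, the updates
$$x\leftarrow x-2^{-j}R\operatorname{clip}_{[-1,1]}(h\phi(x)),\qquad j=1,2,\dots$$
leave error at most $2^{-j}R+\iota$, by induction. With $h$ large, this computes reciprocals, square roots, logarithms and the proximal map of $\cosh$ in $\operatorname{poly}(\mathcal L)$ instructions. Applied to a Taylor polynomial of the normal distribution function, it converts random bits into approximate Gaussians. A separate sign bit makes their law exactly symmetric.

*Convex problems.* Computing $v_t$, or applying $(\Theta+\Lambda_s-M)^{-1}$, means minimizing a separable convex function plus a quadratic with Hessian $\Theta-M$. In the diagonal metric $\Theta+\Pi$, this quadratic has condition number at most $\chi=O(1/\gamma)$. By Schmidt et al. (2011, Proposition 4), $r$ accelerated proximal-gradient steps, with proximal objective errors at most $\iota'$, leave objective error
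$$O\big((1-\chi^{-1/2})^r\Delta_0+\chi^2\iota'\big),$$
where $\Delta_0$ is the initial error. The coefficients of the method are fixed, and multiplying by $M$ takes $k$ aggregations. One solve costs $\tilde O(\gamma^{-1/2})$ instructions.

*Matrix exponential.* A Taylor polynomial of degree $\operatorname{poly}(\mathcal L)$ applies $E_t^{1/2}$ to a vector. It uses $\operatorname{poly}(\mathcal L)$ solves of accuracy $e^{-\operatorname{poly}(\mathcal L)}$.

Only $\tilde O(1)$ numbers are stored per node. Clip the computed $\zeta$ to $[-1,1]$. Run the computation on both $(g_s)$ and $(-g_s)$, and take half the difference. The result has mean exactly zero, and in regular runs it is within $\gamma^2$ of the exact $\zeta$.

Since $|\zeta^\top M\zeta|\le k$ on the cube and $\gamma\tau^2=O(1)$, inequality (12) survives with a larger constant in place of $16$. By (6), the theorem holds with $\kappa=512\tau^2$. ∎

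## B Proof of Theorem 3.2

Let $c>0$ be a small absolute constant. Use curvature accuracy $\varepsilon'=c\varepsilon$, with the corresponding $\kappa$, and put
$$\delta=\frac{\varepsilon}{1250\kappa},\qquad n=\Big\lceil\sqrt{\log k/(c\delta)}\Big\rceil.$$
Then $n\ge8$ and $1/3\le b^n\le1/e$.

### B.1 A regularized best response

We subtract a quadratic from the regularizer, as in Zhang et al. (2011):
$$h(Z)=a^2\Big(\sum_i\pi_i\mathrm{KL}(Z_i\|X^{\rm u}_i)-f(Z)+f(X^{\rm u})\Big).$$
The Hessian of negative entropy dominates the identity, so $h$ is convex by (4). Its gradient at $X^{\rm u}$ is constant on each row. Hence $0\le h\le H:=a^2(1+\log k)$ on $\mathcal K$.

Up to row constants, $\nabla h(Z_t)=-WR_t-a^2WZ_t=-WX_t$. Thus $Z_t$ minimizes $\langle WX_t,Z\rangle+h(Z)$ over $\mathcal K$.

### B.2 Scalar recurrences

For matrices with constant row sums $|X|$ and $|Y|$, define the bilinear form
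$$[X,Y]=\langle WX,Y\rangle-(2\mathbb Ef(V_0)+\delta)|X||Y|.$$
On nonnegative matrices its magnitude is at most $3|X||Y|$. Let $x_t,y_t,v_t,\bar v_t,u_t,z_t$ be the expectations of
$$[X_t,X_t],\quad[X_t,V_t],\quad[V_t,V_t],\quad[\bar V_t,\bar V_t],\quad[X_t,Z_t],\quad[Z_t,Z_t].$$
Curvature steps are unbiased, so also $y_t=\mathbb E[X_t,\bar V_t]$. Put $m_t=\mathbb E\min_Z\{[X_t,Z]+h(Z)\}$ and $\tilde x_t=x_t/\lambda_t$, with $\tilde x_0=0$. Initially $x_0=y_0=m_0=0$ and $v_0=-\delta$.

Let $\nu_t=\bar v_t-v_t$. It vanishes unless $n$ divides $t$, in which case Theorem 3.1 gives
$$\nu_t\ge2(\mathbb EQ(\bar V_t)-\varepsilon')/\kappa.\tag{13}$$

Expanding (1) gives $u_t-\bar v_t=b^2(\mathbb E[X_{t-1},Z_t]-v_{t-1})$. By B.1 and $h\ge0$,
$$m_t-\bar v_t\ge b^2(m_{t-1}-v_{t-1}),\qquad u_t\le m_t\le\tilde x_t-\lambda_t\mathbb EG(\hat X_t)+H.$$
Define $\sigma_0=\delta$ and
$$\sigma_t=\lambda_t\mathbb EG(\hat X_t)+b^{2t}\delta+\sum_{s=1}^tb^{2(t-s)}\nu_s.$$
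By (13), the negative terms in the sum total at most $4\varepsilon'/\kappa$ in magnitude. Iterating the first inequality gives
$$v_t\le\tilde x_t-\sigma_t+H,\qquad u_t,\bar v_t\le\tilde x_t+H+4\varepsilon'/\kappa.\tag{14}$$

Apply the quadratic form to both sides of the identities
$$X_t-a^2Z_t=b^2X_{t-1}+2abV_{t-1},\qquad X_t-a\bar V_t=b^2X_{t-1}+abV_{t-1}.$$
The first result, and the difference of the two, are
$$\begin{aligned}x_t&=b^4x_{t-1}+4ab^3y_{t-1}+4a^2b^2v_{t-1}+2a^2u_t-a^4z_t,\\ y_t&=b^3y_{t-1}+\tfrac32ab^2v_{t-1}+\tfrac a2\bar v_t+au_t-\tfrac{a^3}2z_t.\end{aligned}$$
Insert (14) and $|z_t-\tilde x_t|\le6$. With $\omega=C(a^2\log k+\varepsilon'/\kappa)$ we obtain
$$x_t\le b^4x_{t-1}+4ab^3y_{t-1}+4a^2b^2\tilde x_{t-1}+(2a^2-a^4)\tilde x_t-4a^2b^2(\sigma_{t-1}-\omega),\tag{15}$$
$$y_t\le b^3y_{t-1}+\tfrac32ab^2\tilde x_{t-1}+\tfrac{3a-a^3}2\tilde x_t-\tfrac32ab^2(\sigma_{t-1}-\omega).\tag{16}$$
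In each line the coefficients of the $x,\tilde x,y$ terms are nonnegative and sum to one. Also $\sigma_t\ge-\omega$ and $\omega=O(c\delta)$.

### B.3 Progress over blocks

Let $\beta_t=\max(x_t,y_t)$. Suppose that either $\beta_{t-1}\le-4\omega$, or $\beta_{t-1}\le0$ and $\sigma_{t-1}\ge\omega$. Then the terms of (15) not involving $\tilde x_t$ have nonpositive sum. Since $\lambda_t\ge a$, a positive $x_t$ would satisfy $x_t\le2ax_t$, which is impossible. So $x_t\le0$, and we may replace $\tilde x$ by $x$ in (15) and (16). Then (15) becomes
$$x_t\le(1-\alpha)x_{t-1}+\alpha y_{t-1}-\frac{4a^2(\sigma_{t-1}-\omega)}{(1+a)^2},\qquad\alpha=\frac{4ab}{(1+a)^2}\in[2a,4a].\tag{17}$$

Block $j$ consists of the steps from $t$ to $t+1$ with $jn\le t<(j+1)n$. Call it *driven* if $\sigma_t\ge\delta/10$ for all these $t$. Take $c$ small enough that $\omega\le\delta/100$. We need two facts.

*A block starting with $\beta\le-8\omega$ raises $\beta$ by at most $4\omega$.* Indeed, (16) and (17) bound each increase by $4a\omega$.

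*A driven block starting at $\beta\le0$ lowers it by at least $c_1\delta$, for an absolute constant $c_1>0$.* Both $x$ and $y$ stay at most $\beta$. By (16), $y_t-\beta\le b^3(y_{t-1}-\beta)-a\delta/20$. So $y\le\beta-ia\delta/540$ after $i$ steps. By (17), at the end of the block
$$x\le\beta-2a(1-4a)^n\sum_{i<n}\frac{ia\delta}{540},$$
and $(1-4a)^n\ge2^{-8}$.

Decrease $c$ so that $8\omega\le c_1\delta$.

Next we compare $\hat X_t$ with the input of the next curvature step. Let $t$ lie in block $j\ge1$, and put $s=(j+1)n$. Each iteration retains a factor $b$ of $V$ entrywise, and each curvature step retains a factor $\frac34\ge b^{n/2}$. Hence $\bar V_r\le b^{-3(s-r)/2}\bar V_s$ for $r\le s$, and
$$X_t\le2a\sum_{r=1}^tb^{2(t-r)}\bar V_r\le4b^{-3n/2}\bar V_s\le21\bar V_s.$$
As $\lambda_t\ge1-e^{-2}$, we get $\hat X_t\le25\bar V_s$, and so
$$Q(\hat X_t)\le625\,Q(\bar V_s).\tag{18}$$

Call $t\ge n$ *good* if $\mathbb EG(\hat X_t)\le\delta$ and $\mathbb EQ(\hat X_t)\le\varepsilon/2$. Block $0$ is driven because $b^{2n}\ge1/9$. If block $j\ge1$ contains no good time, there are two cases:

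- All its expected gaps exceed $\delta$. Then block $j$ is driven.
- Some $\mathbb EQ(\hat X_t)$ exceeds $\varepsilon/2$. Then (13) and (18) give $\nu_{(j+1)n}\ge\delta$, so block $j+1$ is driven.

Thus, up to and including the block of the first good time, every undriven block follows a driven one. By induction both facts apply, $\beta$ stays nonpositive, and after $j$ blocks $\beta\le-jc_1\delta/4$. Since $\beta\ge-3$, a good time occurs within $O(1/\delta)$ blocks.

At the first good time $x_t\le0$, which means $\mathbb Ef(\hat X_t)\le\mathbb Ef(V_0)+\delta/2$. Applying Theorem 3.1 to $V_0=(X^{(0)})^+$ gives (2). ∎

## C Representation Proofs

### C.1 Proof of Theorem 4.1

We adapt the register construction of Kidger & Lyons (2020). Add a seed register, and a register $\rho_0$ whose value is close to $1$. Encode the registers and a work value $\alpha$ by the logits
$$(\rho_1-\Gamma\rho_0,\ \dots,\ \rho_{r+1}-\Gamma\rho_0,\ \rho_0-\Gamma\rho_0,\ -\Gamma\rho_0,\ \alpha,\ 0).$$
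Differences of entries of $\log Y$ recover every register exactly. The normalized output is exactly $\operatorname{Softmax}(\rho_1,\dots,\rho_k)$.

Write $\phi(x)=\log(1+e^x)$. As $\Gamma\to\infty$, minus the logarithm of the last channel tends to $\phi(\alpha)$, and the preceding channel tends to $\phi'(\alpha)$. Both limits are uniform on bounded sets with $\rho_0\ge\frac12$. In the limit, one layer (3) can therefore replace the registers and $\alpha$ by arbitrary linear combinations of the registers, $\phi(\alpha)$ and $(A\phi'(\alpha))_i$.

Each deterministic instruction now takes $O(1)$ layers, because as $h\to\infty$,
$$\frac{\phi(hx)}h\to x_+,\qquad e^h\phi(x-h)\to e^x,\qquad4h^2\big(\phi(\tfrac xh)+\phi(-\tfrac xh)-2\log2\big)\to x^2,$$
$$4h\big(A\phi'(x/h)-A\phi'(0)\big)\to Ax.$$
Products follow by polarization. Since $\|A\|_{\infty\to\infty}=1$, these limits are uniform over graphs and bounded register values.

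To draw a bit, put $\mathsf b=\operatorname{clip}_{[0,1]}(h(s-\frac12))$ and replace the seed $s$ by $2s-\mathsf b$. This returns the successive binary digits of all seeds, except with probability at most $BS/h$.

To initialize, give the first layer the logits $(h^{-1}\log Y^{(0)},0)$, of some width $d$. The inputs remain exactly recoverable by linear maps. The value $\rho_0=-\log Y^{(1)}_{\rm last}/\log d$ tends to $1$ uniformly on admissible instances. The last layer uses the first $k$ registers as its logits.

The program is finite and its inputs are bounded. Its instructions are locally Lipschitz in the maximum norm, uniformly over graphs. So we may choose the parameter for the bits first, then those for the instructions, and finally the initial $h$ and $\Gamma$, to make the total error and the failure probability at most $\iota$. ∎

### C.2 Proof of Theorem 4.2

The identity $\log(e^x+e^y)=y+\phi(x-y)$ computes softmax exactly in $O(k)$ instructions. Hence (1), run with accuracy $\varepsilon/2$, is a local program with $\tilde O(1)$ registers. It performs $\tilde O(\varepsilon^{-3/2})$ iterations and $\tilde O(\varepsilon^{-1})$ curvature steps, so its length is $\tilde O(\varepsilon^{-3/2})$.

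After each iteration, write an approximation of $\log(\hat X_t+\iota)$ into the first $k$ registers, using A.3. Here $\iota$ is a sufficiently high fixed power of $\varepsilon/k$. These registers do not feed back into the iteration.

The functions $f$, $G$ and $Q$ are bounded on $\mathcal K$ and $O(k)$-Lipschitz in the maximum norm. For $f$ and $G$ this is immediate. For $Q$, suppose $\|X-X'\|_\infty\le\iota$ and $X'\pm D\in\mathcal K$. Clip $D$ to $[-X,X]$, then shrink the entries of one sign in each row to restore zero row sums. The result is feasible at $X$, and each row has moved by at most $2k\iota$ in $\ell_1$.

Theorems 3.2 and 4.1 now give (2). ∎

## D Proof of Theorem 4.4

### D.1 Part (a)

Arrange $m=2\lceil\gamma^{-1/2}\rceil$ groups of $s=\lceil\gamma^{-2}\rceil$ nodes on a cycle. Pairs within a group have weight $2-\gamma$, and pairs in adjacent groups have weight $1$. Then $2ms^2\le C_W\le4ms^2$.

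Let $x_i=X_{i1}-X_{i2}$, and let $z_j$ be the mean of $x$ on group $j$. Then
$$4(f(X)-f(X^{\rm u}))=s^2\sum_j\big((z_j+z_{j+1})^2-\gamma z_j^2\big)-(2-\gamma)\sum_ix_i^2.$$
Alternating the labels shows that $\mathrm{Adv}\ge\gamma C_W/16$.

At depth $r\le\gamma^{-1/2}/3$, the sequence $(z_j)$ is stationary, and $z_0$ and $z_{2r+1}$ are independent. Their sum is an alternating sum of $2r+1$ terms $z_j+z_{j+1}$. Therefore
$$2\,\mathbb Ez_0^2\le\mathbb E(z_0+z_{2r+1})^2\le(2r+1)^2\,\mathbb E(z_0+z_1)^2.$$
The sum over $j$ thus has nonnegative expectation. Hence $f(X^{\rm u})-\mathbb Ef(X)\le ms/2\le\gamma^2C_W$. ∎

### D.2 Part (b)

We combine color refinement (Morris et al., 2019) with a chain of slow stages, in the spirit of first-order oracle lower bounds such as Zhou (2026). A signal must cross one shared wire of length $\ell$ a total of $R=\ell^2$ times. For a function on a box, the gap is defined like $G$. It is a sum of nonnegative coordinate gaps.

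**Step 1: A relay.** For $t\in[R]$ take switches $w_t,r_t,e_t,o_t\in[0,1]$, collected in a vector $u$. Put $e_0=1$ and $w_{R+1}=0$. Take wire variables $z_j(\sigma)\in[-1,1]$ for $0\le j\le\ell$ and $\sigma\in\{\pm1\}^R$. With $\mathbb E$ averaging over $\sigma$, let $q_0=\mathsf I-\mathsf E+\mathsf P$, where
$$\mathsf I=16\sum_to_t(w_t+r_t),\qquad\mathsf E=\sum_t(r_te_t+66e_to_t+6e_{t-1}w_t),$$
$$\mathsf P=\mathbb E\Big[\frac\ell2\sum_{j=1}^\ell(z_j-z_{j-1})^2-z_0\langle w,\sigma\rangle-z_\ell\langle r,\sigma\rangle\Big].$$
Let $g$ be the vector of switch gaps, and let $\eta=0.01$.

*Claim. If $e_R\le\frac12$, then $\|g\|_2>\eta$ or the total wire gap exceeds $\eta$.*

Suppose not. Call $e_t$ *on* if $e_t>\frac12$. Let $\mathcal F$ be the set of $t$ with $e_{t-1}$ on and $e_t$ off; it is nonempty.

- If $e_t$ is off, then $g(e_t)\ge\frac12(r_t+66o_t+6w_{t+1})$.
- If $e_t$ is on, then $\partial_{o_t}q_0\le-1$, so $o_t\ge\frac12$. Then $\partial_{w_t}q_0,\partial_{r_t}q_0\ge1$, so $w_t\le g(w_t)$ and $r_t\le g(r_t)$.
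- If $t\in\mathcal F$, then $\partial_{w_t}q_0\le-1$, so $1-w_t\le g(w_t)$. Also $r_t\le\frac12$, so $\mathbb E[z_\ell\sigma_t]\le16o_t-\partial_{r_t}q_0\le g(e_t)+2g(r_t)$.

With $S=\sum_{t\in\mathcal F}\sigma_t$, these bounds give
$$\|w-\mathbf 1_{\mathcal F}\|_2\le3\eta,\qquad\|r\|_2\le3\eta,\qquad\mathbb E[z_\ell S]\le3\eta\sqrt{|\mathcal F|}.$$
Test the wire gap against $z_j\equiv\operatorname{sign}S$, and use $\ell\sum_j(z_j-z_{j-1})^2\ge(z_\ell-z_0)^2$. This yields
$$\mathbb E(z_\ell-z_0)^2+\mathbb E(|S|-z_0S)\le13\eta.$$
Hölder's inequality and $\mathbb ES^4\le3|\mathcal F|^2$ give $\mathbb E|S|\ge\sqrt{|\mathcal F|/3}$. Hence
$$\mathbb E[z_\ell S]\ge(3^{-1/2}-13\eta-\sqrt{13\eta})\sqrt{|\mathcal F|}>0.08\sqrt{|\mathcal F|},$$
a contradiction.

**Step 2: Hiding the switches.** Put each switch $v$ in a group with $n=10^4$ decoy variables in $[0,1]$, whose sum is $\nu_v$. With $u^+=u+\nu$ and $u^-=u-\nu/n$, define
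$$q=\mathsf I(u^+)+\tfrac12\|u^+\|^2-\mathsf E(u^-)-\tfrac12\|u^-\|^2+\mathsf P(u^-,z).$$
We show that *$q$ has gap greater than $n^{-2}$ whenever the group of $e_R$ is constant.*

Suppose the gap is at most $n^{-2}$. We use four facts:

- $\nabla\mathsf I(u^+)\ge0$ and $\nabla\mathsf E(u)\ge0$;
- $\|\nabla^2\mathsf E+I\|\le74$;
- $\|\nabla^2\mathsf I+I\|\le33$;
- $\|\nabla_u\mathsf P\|_2\le\sqrt2$, by Bessel's inequality.

Testing against zero decoys gives
$$n^{-2}\ge(1-74/n^2)\|\nu\|_2^2-\sqrt2\|\nu\|_2/n,$$
so $\|\nu\|_2\le2/n$. The switch gradients of $q$ and $q_0$ then differ by at most $68/n$ in $\ell_2$, and their wire gaps differ by at most $8/n^2$.Thus $\|g\|_2\le69/n<\eta$, and the wire gap of $q_0$ is below $\eta$. A constant group gives $e_R=\nu_{e_R}/n<\frac12$, contradicting Step 1.

**Step 3: Levels.** Introduce a coordinate $\xi_*=1$. Write each group variable as $(\xi_*+\xi_i)/2$, keep the wire variables, and replace $e_0$ by $\xi_*$. Then $q=\frac12\xi^\top\mathsf H\xi$ with $\|\xi\|_\infty\le1$.

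For $t=1,\dots,R$ in order, assign consecutive levels, starting from $1$, to
$$w_t,\ (t,0),\ \dots,\ (t,\ell),\ r_t,\ e_t.$$
Give $o_t$ the level of $e_t$. Let $\mathcal V_m$ be the space of vectors that are constant on every group of level above $m$, and whose $z_j$ is independent of $\sigma_t$ whenever $(t,j)$ has level above $m$.

The terms in $u^+$ have gradients constant on groups. The other terms couple only levels that differ by at most one, and $u^-_v=0$ on a constant group. Therefore $\mathsf H\mathcal V_m\subseteq\mathcal V_{m+1}$. By Step 2, feasible points of $\mathcal V_m$ have gap above $10^{-8}$ for all $m\le\ell^3$.

Call $\{*\}$, each group, and each slice $z_j(\cdot)$ a *block*. Apart from its squared differences, $q$ is a sum of $O(R)$ products of linear forms. Each form involves at most two blocks, with coefficients $O(1/\text{block size})$. Define
$$\xi^\top\bar{\mathsf H}\xi=\ell\,\mathbb E\sum_j(z_j+z_{j-1})^2+C\sum_{\mathcal B,\mathcal B'}(\operatorname{avg}_{\mathcal B}\xi+\operatorname{avg}_{\mathcal B'}\xi)^2,$$
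summing over the $O(R)$ pairs of blocks occurring in those products, with multiplicity. Then $\bar{\mathsf H}\succeq0$, $\bar{\mathsf H}\ge|\mathsf H|$ entrywise, and $\bar{\mathsf H}\mathcal V_m\subseteq\mathcal V_{m+1}$. Its row sums are positive and constant on blocks, and they total $O(\ell^2)$.

**Step 4: The graph.** Take nodes $(i,\pm)$ with the nonnegative weights
$$W^0_{(i,s),(j,s')}=\bar{\mathsf H}_{ij}+ss'\mathsf H_{ij},$$
allowing loops for now. Let $d^0$ be their degrees.

The nodes $(*,+)$ and $(*,-)$ are anchors $1$ and $2$. Add anchors $3,\dots,k$, each joined to every non-anchor $v$ with weight $2d^0_v$. Let $C_1$ be the sum of the matrix entries so far, and add a clique of weight $\Lambda=100k^3C_1$ on the anchors. Then $C_W=O_k(\ell^2)$.

Let $X^{(0)}$ be uniform on non-anchors. Place the anchors close enough to distinct vertices of the simplex that $f(X^{(0)})\le C_1$. Then, by induction in (3), every channel of layer $m$ lies in $\mathcal V_m$ on each of the two copies.

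Suppose an output at depth $m\le\ell^3$ has $G(X)\le\gamma$ and $f(X)\le f(X^{(0)})+\gamma$, where $\gamma\le1$. Distinct anchors then have inner product at most $1/(50k^3)$. Each anchor puts mass at least $1/k$ on some label, so the others put at most $1/(50k^2)$ there. After permuting labels, anchor $c$ has mass at least $0.99$ on label $c$. Its gradient on every other label is larger by at least $\Lambda/2$.

We round twice, using $|G(X)-G(X')|\le3\sum_id_i\|X_i-X_i'\|_1$.

1. The anchors have total misplaced mass at most $2\gamma/\Lambda$. Making them one-hot leaves gap at most $(1+12k)\gamma$.
2. At a non-anchor $v$, each label $c\ge3$ now has gradient at least $d_v^0$ above that of label $1$. Moving all such mass to label $1$ leaves gap at most $(1+12k)^2\gamma$.

At the rounded point, write $X_{(i,\pm),1}-X_{(i,\pm),2}=\zeta_i\pm\xi_i$. Then $\xi\in\mathcal V_m$ is feasible for $q$. For any feasible $\xi'$, test $G$ against the assignment with the same anchors whose other rows are supported on labels $1,2$ with differences $\pm\xi'_i$. This gives
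$$G\ge2\zeta^\top\bar{\mathsf H}\zeta+2\langle\mathsf H\xi,\xi-\xi'\rangle.$$
By Step 3, $\gamma>10^{-8}/(1+12k)^2$.

Finally, remove the loops by passing to $\begin{pmatrix}0&W\\W&0\end{pmatrix}$ and duplicating $X^{(0)}$. Every layer is then duplicated, and $f$, $G$ and $C_W$ all double. Taking $\ell$ to be a sufficiently small $k$-dependent multiple of $\varepsilon^{-1/2}$ proves (b). ∎
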